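# Cameras Alone Localize Generically Maneuvering Fixed-wing Formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what a team of fixed-wing unmanned aerial vehicles (UAVs) can learn from body-frame bearings to one another when speeds, angular rates and attitudes are not measured. The model is kinematic and noise-free: each UAV flies along its body axis.

Suppose that sensing is mutual and connected, and that no follower is collinear with two of its neighbors. We prove that, in a generic affine maneuver, the bearings and the leaders' poses determine all poses globally if and only if every follower has at least two neighbors. If four non-coplanar leaders see one another, their poses are not needed either, and the whole flight is determined up to one constant similarity. Maneuvers made only of translation, rotation and scaling never have the latter property.

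For generic flights that need not be affine, we give an exact condition for one-way sensing, assuming that each UAV sees at least two others and no three see only one another. Finally, a centralized observer driven by bearings and their rates converges locally exponentially around generic periodic affine maneuvers, and can be placed in the tracking loop. This last result also assumes known leader poses and that no follower separates another from the leaders.

## 1. Introduction

UAV teams that fly without satellite navigation often rely on bearings, which a camera measures passively. In most of the theory, however, the camera is one sensor among several. Bearing localization in a common frame [1] presupposes known attitudes. Rigidity theory for body-frame bearings [2, 3] removes that requirement, but it recovers only the shape at each instant. The position, orientation and scale of that shape remain arbitrary functions of time.

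Motion helps when it is measured. Persistently exciting bearings allow sparse graphs, given a common frame and velocity measurements [4, 5]. The observability results for cooperative localization in [6, 7] take each robot's own motion as known. The recent pose observers of Presenza et al. [8, 9] need neither attitude sensors nor reciprocal bearings. They still use each robot's linear and angular velocities, one or two distances, and an angle rigid graph.

Affine formations [10, 11] can shear as well as translate, rotate and scale. Li et al. [12] combined them with bearing-based localization for fixed-wing UAVs, under the name simultaneous localization and affine formation tracking (SLAFT). Their leaders know their global positions, and their followers know their attitudes and velocities. They close by asking about observability with realistic bearing sensors.

The fixed-wing constraint, which [12] treats as a difficulty for control, is also information. Nonholonomic constraints have been used to recover the scale of a vehicle-mounted camera [13], and to relate two Dubins vehicles with constant inputs [14]. Martinelli [15] gives a procedure for testing local observability of a given system with unknown inputs. We know of no earlier graph condition, or global uniqueness theorem, for such a team when its speeds and angular rates are all unknown functions of time.

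The contributions are as follows.

i) For generic affine maneuvers with mutual sensing and no collinear pair of edges at a follower, we determine exactly when the followers need only cameras (Theorem 1). Rigidity is unnecessary: a ring through one leader is enough. With four mutually visible, non-coplanar leaders, no UAV needs another sensor.

ii) For generic unconstrained flights, we characterize the one-way sensing graphs that determine the flight up to a constant similarity, among those satisfying Assumption 2 (Theorem 2). For mutual sensing among at least four UAVs, the characterization covers all graphs (Corollary 1).

iii) We give a local, centralized observer and tracking scheme for generic periodic affine maneuvers, with known leader poses and a mild connectivity condition (Theorem 3).

Section 2 formulates the problem and Section 3 states the results. Section 4 gives examples and Section 5 concludes. The longer proofs are in the appendices. They use the differential-algebraic view of control systems developed by Fliess [16].

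## 2. Problem Description

### 2.1 Preliminaries

The sensing graph $\mathcal G=(\mathcal V,\mathcal E)$ is directed and has $n$ vertices. An arc $(i,j)$ means that UAV $i$ *sees* UAV $j$. Sensing is *mutual* if every arc has its reverse, and we then speak of edges and neighbors. The leaders form a set $\mathcal V_l$, and the other UAVs are followers.

UAV $i$ has position $p_i\in\mathbb R^3$ and attitude $R_i\in SO(3)$. As in [12], it flies along its first body axis:

$$\dot p_i=s_iR_i(1,0,0)^T,\qquad \dot R_i=\omega_i^\wedge R_i,\qquad s_i>0. \tag{1}$$

Here $\omega^\wedge x=\omega\times x$. The speed $s_i$ and the angular velocity $\omega_i$ are unknown. No relation between roll and gravity is used.

Write $v_i=\dot p_i$, $e_{ij}=p_j-p_i$ and $g_{ij}=e_{ij}/\|e_{ij}\|$. A *flight* is a smooth solution of (1) on an open interval, with $e_{ij}\ne0$ on every arc. The measurements are the labeled body-frame bearings $R_i^Tg_{ij}$, $(i,j)\in\mathcal E$.

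### 2.2 Affine formations and generic maneuvers

Given a nominal configuration $r=(r_1,\dots,r_n)$, an *affine flight* has

$$p_i(t)=A(t)r_i+b(t),\qquad \det A(t)\neq0.$$

Affine flights are parametrized by $z=(A,b)$, and unconstrained flights by $z=p$. Roll angles are arbitrary in both families.

**Definition 1 (Generic flights).** A property holds for *generic* flights of a family if there is a nonzero polynomial $\Phi$ in $z$ and finitely many of its derivatives with the following feature: every flight of the family along which $\Phi$ vanishes on no interval has the property.

For an analytic maneuver it is enough that $\Phi\ne0$ at one time. On a compact interval, an arbitrarily small perturbation within the family therefore makes any flight generic.

### 2.3 Problem formulation

**Definition 2 (Determined flights).** A flight is *determined up to similarity* if, on every subinterval, every flight $(q_i,R_i')$ with the same bearings satisfies

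$$q_i=\lambda Tp_i+c,\qquad R_i'=TR_i$$

for constants $\lambda>0$, $T\in SO(3)$ and $c\in\mathbb R^3$. It is *determined by the leaders* if, on every subinterval, it is the only flight with its bearings and its leader poses.

The competing flight is arbitrary. It need not be affine, generic or close to the true one.

**Problem 1 (Localization).** For which sensing graphs are generic flights determined?

**Problem 2 (Tracking).** Estimate the followers' poses and speeds from bearings and leader poses, and use the estimates to track an affine maneuver.

## 3. Main Results

### 3.1 Flights with the same bearings

Put $T_i=R_i'R_i^T$. Then $(q_i,R_i')$ is a flight with the same bearings as $(p_i,R_i)$ exactly when there are positive functions $\lambda_{ij},\mu_i$ with

$$q_j-q_i=\lambda_{ij}T_ie_{ij}\quad\big((i,j)\in\mathcal E\big),\qquad \dot q_i=\mu_iT_iv_i\quad(i\in\mathcal V). \tag{2}$$

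The true attitudes do not appear in (2). We first show that the classical formation maneuvers are degenerate.

**Proposition 1.** An affine flight in which $A(t)$ is always a positive multiple of a rotation is not determined up to similarity, even on the complete graph.

*Proof.* Write $p_i=S(t)r_i$, with $S(t)$ in the matrix group of similarities. For a smooth positive function $c$, solve $\tilde S^{-1}\dot{\tilde S}=c\,S^{-1}\dot S$ and put $q_i=\tilde Sr_i$. If $\tilde SS^{-1}$ has linear part $\lambda T$, then (2) holds with $T_i=T$, $\lambda_{ij}=\lambda$ and $\mu_i=c\lambda$. A constant similarity has $\mu_i=\lambda$, so any $c\not\equiv1$ gives a different flight. ∎

### 3.2 Localization under affine maneuvers

**Assumption 1.** Sensing is mutual, $\mathcal G$ is connected, and there is at least one leader. The points $r_i$ are distinct, and no follower is collinear with two of its neighbors in $r$.

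**Theorem 1.** Let Assumption 1 hold.

(i) Generic affine flights are determined by the leaders if and only if every follower has at least two neighbors.

(ii) Suppose there are four leaders, non-coplanar in $r$ and pairwise adjacent. Then generic affine flights are determined up to similarity if and only if every follower has at least two neighbors.

The proof is given in Appendix B.

**Remark 1.** The mechanism is a loss of derivatives. Suppose a correctly localized UAV assigns a wrong range to a neighbor. To match the bearings, that neighbor must be twisted about the line of sight by an angle that depends on the velocities. The next UAV must be twisted by an angle that depends on the accelerations, and so on. The order rises by one at every step of a walk that never backtracks. In a finite graph, such a walk must end at a follower with one neighbor.

**Remark 2.** Part (ii) recovers changes of heading, displacement and scale of the whole team without any inertial sensor. By Proposition 1, this is impossible without shear. Bearings are unchanged by a common time-varying translation. In a spatially uniform wind, the result therefore applies to the flight relative to the air.

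### 3.3 Perturbation-based localization with one-way sensing

If the UAVs may perturb their paths individually, we can drop the leaders and allow one-way sensing.

**Assumption 2.** Every UAV sees at least two others, and no three UAVs see only one another.

**Theorem 2.** Under Assumption 2, generic unconstrained flights are determined up to similarity if and only if both conditions hold:

(a) $\mathcal G$ is weakly connected;

(b) every UAV can be reached by a directed path, possibly of length zero, from a UAV that sees at least three others.

The proof is given in Appendix C.

**Corollary 1.** For mutual sensing and $n\ge4$, generic unconstrained flights are determined up to similarity if and only if $\mathcal G$ is connected, has minimum degree at least two, and is not a cycle.

*Proof.* Connectivity is clearly necessary. Appendix B.2 shows that no UAV can have only one neighbor. In the remaining cases Assumption 2 holds, and (b) says that some degree exceeds two. ∎

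**Remark 3.** A snapshot has $6n-7$ unknowns modulo similarity, and each arc gives two equations. Static rigidity therefore needs at least $3n-3$ arcs. Theorem 2 is met with $2n+1$ arcs, and Corollary 1 with $n+1$ edges. Both leave seven unknown constants, where static rigidity leaves seven unknown functions.

### 3.4 The SLAFT scheme

Consider a periodic affine reference flight with period $P$. The leaders fly it exactly, and their poses are known. Let $x$ be periodic local coordinates for the followers' poses, with $x=0$ on the reference. Let $u$ collect their $s_i$ and $\omega_i$, with reference value $u^*$. The kinematics and the bearings $y$ take the form

$$\dot x=f(t,x)+G(t,x)u,\qquad y=h(t,x),\qquad \dot y=a(t,x)+B(t,x)u.$$

The observer is

$$\hat u=B(t,\hat x)^+\big(\dot y-a(t,\hat x)\big),\qquad 
\dot{\hat x}=f(t,\hat x)+G(t,\hat x)\hat u+L(t)\big(y-h(t,\hat x)\big), \tag{3}$$

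where $B^+$ is the pseudoinverse. It uses neither measured nor commanded follower inputs.

Let $F(t)$ and $H(t)$ be the Jacobians of $f+G\hat u$ and $h$ with respect to $\hat x$ along the reference. Let $\Theta$ be the transition matrix of $F$. For $\rho>0$ we use a weighted Gramian gain, as in [17]:

$$L=W^{-1}H^T,\qquad W(t)=\int_{t-P}^te^{-2\rho(t-\tau)}\,\Theta(\tau,t)^TH(\tau)^TH(\tau)\,\Theta(\tau,t)\,d\tau. \tag{4}$$

**Theorem 3.** Let Assumption 1 hold. Suppose every follower has at least two neighbors, and deleting any one follower leaves every other follower connected to a leader. Among smooth $P$-periodic affine maneuvers with nonzero speeds, there is an open dense set in the $C^\infty$ topology for which the following holds, for any periodic roll angles and any $\rho>0$.

(i) The observer (3)–(4) is well defined near the reference. There are $\varepsilon,c>0$ such that, if $\|\hat x(0)-x(0)\|\le\varepsilon$, then

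$$\|\hat x(t)-x(t)\|+\|\hat u(t)-u(t)\|\le c\,e^{-\rho t/2}\|\hat x(0)-x(0)\|$$

for as long as $\|x\|+\|u-u^*\|\le\varepsilon$.

(ii) Let $(\dot s,\omega)=\kappa(t,x,s)$ be a smooth $P$-periodic feedback under which the reference is a solution with exponentially stable linearization. If $(x,s)$ is replaced by its estimate in $\kappa$, the closed loop is locally well posed, and the tracking and estimation errors are locally exponentially stable.

The proof is given in Appendix D.

## 4. Examples

The following examples are direct applications of the theorems. No simulations are reported.

*A ring.* Join one leader and any number $n-1\ge2$ of followers in a cycle, with distinct nominal positions and no three consecutive ones collinear. For large $n$, a snapshot leaves many degrees of freedom. By Theorem 1(i), a generic affine maneuver determines every pose and speed on an arbitrarily short interval.

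*One decisive bearing.* Let $n\ge4$, and let UAV $i$ see $i+1$ and $i+2$ modulo $n$. By Theorem 2, generic flights are not determined up to similarity. Adding any one arc makes them so.

*Forward-looking cameras.* Let four leaders see one another. Order the followers behind them, and let each see at least two earlier UAVs. Generic unconstrained flights are determined up to similarity exactly when every follower that nobody sees sees at least three UAVs.

## 5. Conclusions

Under the stated graph conditions, the constraint that an aircraft flies along its axis replaces velocity and attitude sensing in generic flight. With mutual sensing, two neighbors per follower suffice, and generic affine deformation can also remove the need for leader navigation.

The limits are these. The polynomial $\Phi$ comes from a compactness argument, and we give no bound on its order or on the sensitivity to noise. The necessity statements concern model (1) and arbitrarily short windows, so aerodynamic information or a long record may determine more. The observer is local and centralized. We do not know whether Corollary 1 holds for exactly affine flights on every graph.

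## Appendix A. Algebraic tools

Let $\mathbb F$ be the countable field generated by the coordinates of $r$, or $\mathbb Q$ for unconstrained flights. A *formal model* consists of:

- a real closed field $K\supset\mathbb F$, with a derivation $a\mapsto\dot a$ that vanishes on $\mathbb F$;
- a vector $z$ over $K$ that is *differentially independent*, meaning that its entries and all their derivatives are algebraically independent over $\mathbb F$.

Norms, projections and rotations make sense over $K$. In the affine family, positions $p_i$ with affinely independent $r_i$ are differentially independent.

We write $\mathbb F\langle y\rangle$ for the differential field generated by $y$. We use three standard facts [18]. Derivations extend uniquely to algebraic extensions in characteristic zero. Differential transcendence degree is additive in towers. It is zero for extensions of finite ordinary transcendence degree.

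**Lemma 1.** Let $\Sigma$ be a finite system of polynomial differential equations and strict inequalities over $\mathbb F$, in $z$ and further unknowns. Suppose that $\Sigma$ implies a polynomial differential equation $D=0$ in every formal model. Then there is a nonzero differential polynomial $\Phi(z)$ such that every smooth real solution of $\Sigma$ has $D=0$ wherever $\Phi\ne0$.

*Proof.* List the nonzero differential polynomials in $z$ over $\mathbb F$ as $\Phi_1,\Phi_2,\dots$. If the lemma fails, then for each $m$ there are a solution and a time at which $D\,\Phi_1\cdots\Phi_m\neq0$. The Taylor series at that time solve $\Sigma$ in $\mathbb R((\tau))$, ordered by the sign of the lowest coefficient.

In a nonprincipal ultraproduct of these fields, $\Sigma$ holds, $D\ne0$, and every $\Phi_m\neq0$. Its real closure is a formal model, a contradiction. ∎

If $\Phi$ vanishes on no interval, then $D=0$ everywhere by continuity. It therefore suffices to prove uniqueness for (2) in formal models.

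The next lemma formalizes the response to a perturbation $ue^{\zeta t}$ of high frequency.

**Lemma 2.** In a formal model, let $u$ be any vector over $K$ of the same size as $z$. There is an $\mathbb F$-derivation $\delta:K\to K((\zeta^{-1}))$ with

$$\delta z=u,\qquad \delta\dot a=\zeta\,\delta a+(\delta a)^{\boldsymbol\cdot},$$

where the last dot acts on coefficients.

*Proof.* The Kähler differentials $\Omega_{K/\mathbb F}$ form a left module over the ring $K[\partial]$ of differential operators, with $\partial(a\,db)=\dot a\,db+a\,d\dot b$ [19]. By independence, the entries of $dz$ freely generate a submodule.

Let $\partial$ act on $K((\zeta^{-1}))$ by $\varphi\mapsto\zeta\varphi+\dot\varphi$. Every nonzero operator acts surjectively, as one sees by solving for successive coefficients. Since $K[\partial]$ is a left principal ideal domain, Baer's criterion shows that this module is injective. Hence $dz\mapsto u$ extends to a module map on $\Omega_{K/\mathbb F}$. Let $\delta a$ be the image of $da$. ∎

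Given $\delta$, define the *order* of $a$ as the degree of $\delta a$ in $\zeta$, with value $-\infty$ if $\delta a=0$. Let $K_m$ be the set of elements of order at most $m$. Let $\sigma_ma$ be the coefficient of $\zeta^m$ in $\delta a$. We apply these notions entrywise to vectors and matrices. Then $p_i\in K_0$ and $v_i\in K_1$, and the following hold.

**(O1)** $K_m$ is a subfield that is algebraically closed in $K$. The map $\sigma_m:K_m\to K$ is a derivation with kernel $K_{m-1}$.

**(O2)** Differentiation raises the order by exactly one, and $\sigma_{m+1}\dot a=\sigma_ma$ for $a\in K_m$.

**(O3)** If $\dot a$ is algebraic over $K_{m+1}(a)$, then $a\in K_m$.

The first two follow from the product rule and Lemma 2. For (O3), if $a$ had order $l>m$, then (O1) would give $\dot a\in K_l$, contrary to (O2).

## Appendix B. Proof of Theorem 1

### B.1 Edge identities

Consider a mutual edge $\{i,j\}$. Put $e=e_{ij}$, $g=g_{ij}$ and $\pi=I-gg^T$. By (2), $\lambda_{ij}=\lambda_{ji}=:\lambda$, and $Q=T_i^TT_j$ is a rotation about $g$. Define $\eta_i$ by $T_i^T\dot T_i=\eta_i^\wedge$. Differentiating the edge equation in (2) gives

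$$\mu_jQv_j=\mu_iv_i+\dot\lambda e+\lambda(\eta_i\times e+v_j-v_i).$$

When $\pi v_j\ne0$, this is equivalent to

$$\mu_jQ\pi v_j=w,\qquad w:=\pi\big[\mu_iv_i+\lambda(\eta_i\times e+v_j-v_i)\big], \tag{5}$$

$$\dot\lambda\|e\|+g\cdot\big(\mu_iv_i+\lambda(v_j-v_i)\big)=\gamma\|w\|,\qquad \gamma:=\frac{g\cdot v_j}{\|\pi v_j\|}. \tag{6}$$

Equation (5) determines $\mu_j>0$ and $Q$ algebraically from $e$, $v_j$ and $w$. Exchanging $i$ and $j$ also gives

$$\eta_j\times e=\pi\big[v_i-v_j+(\mu_jv_j-\mu_iQ^Tv_i)/\lambda\big]. \tag{7}$$

### B.2 Necessity

Suppose $i$ is the only neighbor of $j$. Work near a time at which $\pi v_j\neq0$, as exists in a generic flight. Leave every UAV except $j$ unchanged, so that $\mu_i=1$ and $\eta_i=0$.

Then (6) is a scalar differential equation for $\lambda$, smooth near its solution $\lambda\equiv1$. For any nearby solution, put $q_j=p_i+\lambda e$, and define $\mu_j$ and $T_j=Q$ by (5). This solves (2) and changes the flight. A constant similarity that preserves the moving pose of UAV $i$ is the identity, so the flight is not determined in either sense.

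### B.3 Sufficiency

Call UAV $i$ *correct* if $q_i=p_i$ and $T_i=I$. In that case $\mu_i=1$ and $\eta_i=0$.

**Lemma 3.** In a formal model for the affine family, let Assumption 1 hold and let every follower have at least two neighbors. If (2) holds and the leaders are correct, then every UAV is correct.

*Proof.* By connectivity, it suffices to show that a follower adjacent to a correct UAV is correct. Label these UAVs $1$ and $0$, respectively. Extend them to a walk $0,1,2,\dots$ that never immediately retraces an edge. The walk may revisit vertices, and it stops only at a leader. Write $e_k,g_k,\pi_k,\lambda_k,Q_k$ for the data of the edge from $k-1$ to $k$.

If $\lambda_1=1$, then $q_1=p_1$ and $\mu_1T_1v_1=v_1$. Thus $T_1$ fixes the independent vectors $v_1$ and $e_1$, and UAV $1$ is correct.

Suppose $\lambda_1\neq1$. Use Lemma 2 to choose $\delta$ with

$$\delta p_1=0,\qquad \delta p_0=g_1\times Q_1v_1.$$

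We prove the following for every $k\ge1$ on the walk:

**(A$_k$)** $\lambda_k,\mu_{k-1},T_{k-1}\in K_{k-1}$ and $\mu_k,Q_k\in K_k$, but $Q_k\notin K_{k-1}$.

**(B$_k$)** If $k\geq2$, then $1/\mu_k=d\cdot Q_kv_k$ for some vector $d\in K_{k-1}$.

It follows that $T_k=T_{k-1}Q_k$ has order exactly $k$. This is impossible at a leader, where $T_k=I$. It is also impossible on an infinite walk, since there are only finitely many UAVs. The induction therefore proves the lemma.

*First edge.* Here $w=\lambda_1\pi_1v_1+(1-\lambda_1)\pi_1v_0$. By (6) and (O3), $\lambda_1\in K_0$. By (5), $\mu_1,Q_1\in K_1$. If $Q_1\in K_0$, applying $\sigma_1$ to (5) gives

$$(\sigma_1\mu_1)\,Q_1\pi_1v_1=(1-\lambda_1)\,g_1\times Q_1v_1.$$

The right side is nonzero and orthogonal to $Q_1\pi_1v_1$, a contradiction. This proves (A$_1$).

*Inductive step.* Write

$$Q_k=g_kg_k^T+\cos\theta\,\pi_k+\sin\theta\,g_k^\wedge,$$

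where $\cos\theta$ and $\sin\theta$ denote two elements of $K_k$ whose squares sum to one. By (A$_k$), there is $\vartheta\neq0$ with $\sigma_k\cos\theta=-\vartheta\sin\theta$ and $\sigma_k\sin\theta=\vartheta\cos\theta$. Consequently

$$\eta_k\in K_{k+1},\qquad \sigma_{k+1}\eta_k=\vartheta g_k. \tag{8}$$

Drop the index $k+1$ from $e,g,\lambda$. Let $N$ be a unit normal to $e_k$ and $e$, and put $\nu=N\times g$. Non-collinearity gives $\nu\cdot g_k\neq0$. Differential independence gives $\nu\cdot v_k\ne0$ and $\gamma\ne0$.

On the new edge, $w=X\nu+YN$ with

$$X=\mu_k\,\nu\cdot v_k+\lambda\big(\|e\|\,N\cdot\eta_k+\nu\cdot(v_{k+1}-v_k)\big),$$

$$Y=\mu_k\,N\cdot v_k+\lambda\big(-\|e\|\,\nu\cdot\eta_k+N\cdot(v_{k+1}-v_k)\big).$$

By (6) and (O3), $\lambda\in K_k$. By (8), $N\cdot\eta_k\in K_k$. Hence

$$X\in K_k,\qquad Y\in K_{k+1},\qquad \sigma_{k+1}Y=-\lambda\|e\|\,\vartheta\,\nu\cdot g_k\ne0, \tag{9}$$

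and (5) gives $\mu_{k+1},Q_{k+1}\in K_{k+1}$.

If $X\ne0$, then

$$\frac{N\cdot Q_{k+1}v_{k+1}}{\nu\cdot Q_{k+1}v_{k+1}}=\frac YX\notin K_k,$$

so $Q_{k+1}\notin K_k$. This proves (A$_{k+1}$), and (B$_{k+1}$) holds with $d=\nu/X$.

It remains to exclude $X=0$, that is,

$$\frac1\lambda=-\frac{\|e\|\,N\cdot\eta_k+\nu\cdot(v_{k+1}-v_k)}{\mu_k\,\nu\cdot v_k}. \tag{10}$$

*The case $k=1$.* Use a second derivation from Lemma 2, with $\delta p_0=\delta p_1=0$ and $\delta p_2=\nu$. It exists because $r_0,r_1,r_2$ are affinely independent. For this derivation, (6) and (O3) put $\lambda_1$ in every $K_m$. Thus it annihilates $\lambda_1,\mu_1,T_1$ and $\eta_1$.

Equation (6) on the second edge now gives $\lambda\in K_0$. But $\sigma_1$ sends the right side of (10) to $-1/(\mu_1\,\nu\cdot v_1)\ne0$, a contradiction.

*The case $k\ge2$.* Since $N\perp e_k$, equation (7) expresses $N\cdot\eta_k$ as an affine function of $(\mu_k,\cos\theta,\sin\theta)$ with coefficients in $K_{k-1}$. By (B$_k$) and (10),

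$$1/\lambda=\Psi(\theta)$$

for a trigonometric polynomial $\Psi$ over $K_{k-1}$.

Since $X=0$, we have $\|w\|=\pm Y$. Apply $\sigma_{k+1}$ to (6) and use (9). This gives

$$\sigma_k\lambda=\beta\vartheta\lambda,\qquad \beta=\mp\gamma\,\nu\cdot g_k\in K_1\setminus\{0\}.$$

Therefore $\Psi'(\theta)+\beta\Psi(\theta)=0$.

Write $\Psi=\sum_m\Psi_m(\cos\theta+\mathrm i\sin\theta)^m$. By (A$_k$) and (O1), the element $\cos\theta+\mathrm i\sin\theta$ is transcendental over $K_{k-1}(\mathrm i)$. Hence $(\mathrm im+\beta)\Psi_m=0$ for every $m$. As $\beta$ is a nonzero element of a real field, $\Psi=0$. This contradicts $\Psi(\theta)=1/\lambda$. ∎

Lemmas 1 and 3 prove sufficiency in (i).

For (ii), the four leader positions are differentially independent, and their complete graph satisfies the hypotheses of Theorem 2. By Lemma 6 below, whose proof does not use this appendix, the competing leaders are the image of the true ones under a constant similarity. Apply its inverse to the whole competing flight. Lemmas 3 and 1 then finish the proof. ∎

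## Appendix C. Proof of Theorem 2

An *angle* $(i;j,k)$ has apex $i$ and two distinct UAVs $j,k$ seen by $i$. Its *triple* is $\{i,j,k\}$, and its value is $g_{ij}\cdot g_{ik}$. Its gradients with respect to $p_j,p_k,p_i$ are, respectively,

$$\chi_j=\frac{(I-g_{ij}g_{ij}^T)g_{ik}}{\|e_{ij}\|},\qquad \chi_k=\frac{(I-g_{ik}g_{ik}^T)g_{ij}}{\|e_{ik}\|},\qquad -\chi_j-\chi_k.$$

Let $J(p)=[J_1\ \cdots\ J_n]$ be the Jacobian of all angle values. For $S\subseteq\mathcal V$, let $J_S$ consist of the blocks indexed by $S$.

Call a nonempty set $S$ *tight* if each member sees exactly two UAVs and no UAV outside $S$ sees a member. Condition (b) holds exactly when there is no tight set. Indeed, a tight set violates (b), and the UAVs that violate (b) form a tight set.

**Lemma 4.** Let Assumption 2 hold, and let $p$ have algebraically independent coordinates. Then $\operatorname{rank}J_S\ge|S|$ for every nonempty $S$. The inequality is strict unless $S$ is tight.

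*Proof.* Call a set of angles *sparse* if no three share a triple and no three share an apex.

*Step 1: at most three angles of a sparse set that contain a UAV $m$ have independent gradients with respect to $p_m$.*

Put $p_m=0$ and $G_{ab}=p_a\cdot p_b$. An angle on $\{m,a,b\}$ has gradient $\alpha p_a+\alpha'p_b$. For apex $a$, $b$ and $m$, respectively, the ratio $\alpha/\alpha'$ is

$$-\frac{G_{ab}}{G_{aa}},\qquad -\frac{G_{bb}}{G_{ab}},\qquad \frac{G_{bb}(G_{aa}-G_{ab})}{G_{aa}(G_{bb}-G_{ab})}.$$

These are distinct, and each is a nonconstant function of $G_{ab}$.

Suppose some index $a\ne m$ occurs in only one of the angles. By induction the other gradients are independent, and they do not involve $p_a$. As $p_a$ varies, the remaining gradient spans three-space, unless its apex is $b$, when it spans $p_b^\perp$. A dependence would therefore require two other gradients identically orthogonal to $p_b$. Both would have apex $b$, contrary to sparsity.

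Otherwise there are two possibilities. Two angles on one triple are independent because their ratios differ. Three angles on $\{m,a,b\}$, $\{m,b,c\}$ and $\{m,c,a\}$ are dependent only if the product of their ratios is $-1$. That cannot hold identically, since $G_{ab}$ occurs in just one factor.

*Step 2: selecting rows.*

Choose one angle at each member of $S$, starting with the members that see exactly two UAVs. By Assumption 2, no triple receives three of these forced choices.

Treat the other members in turn. Suppose $x$ sees $a,b,c$. Each earlier UAV has chosen one angle, so at most one of $\{x,a,b\}$, $\{x,a,c\}$, $\{x,b,c\}$ already carries two. Thus $x$ has two available angles. Take one, but take both for the last such $x$.

If $S$ has no such member and is not tight, then some $x\notin S$ sees some $a\in S$. Add an angle at $x$ that contains $a$. If $x$ sees exactly two UAVs, Assumption 2 ensures that its triple does not already carry two angles. If $x$ sees $a,b,c$, at least one of $\{x,a,b\}$ and $\{x,a,c\}$ is available.

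We obtain a sparse set of $|S|$ angles if $S$ is tight, and of $|S|+1$ angles otherwise.

*Step 3: independence.*

Suppose the selected rows of $J_S$ have a dependence with support $\mathcal R$. Let $S'$ be the set of members of $S$ that occur in $\mathcal R$. By construction, $|\mathcal R|\le|S'|+1$. By Step 1, each member of $S'$ occurs in at least four angles of $\mathcal R$. Thus

$$|\mathcal R|\ge4,\qquad 4|S'|\le3|\mathcal R|\le3|S'|+3.$$

This forces $|S'|=3$ and four angles on one triple, which is impossible. ∎

The next lemma is a dimension count in the spirit of Rado's transversal theorem.

**Lemma 5.** Let $M=[M_1\ \cdots\ M_n]$ have blocks of three columns over an algebraically closed field, and let $c\in\{0,1\}$. Suppose that $\operatorname{rank}M_S\ge|S|+c$ for all nonempty $S$. Then

$$C_M(v)=[M_1v_1\ \cdots\ M_nv_n]$$

is injective outside a set of $v$ of codimension at least $c+1$.

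*Proof.* The sets $\{v_i=0\}$ have codimension three. Outside them, a nonzero kernel vector gives a nonzero $w\in\ker M$ with each $w_i$ a multiple of $v_i$.

If $w$ has support $S$, its projective class has at most $2|S|-c-1$ parameters. Given that class, $v$ has $|S|+3(n-|S|)$ parameters. The total is at most $3n-c-1$. ∎

**Lemma 6.** Let Assumption 2, (a) and (b) hold, and let $p$ be differentially independent in a formal model. Then (2) implies that all $T_i$ equal one constant $T$, and all $\lambda_{ij}$ and $\mu_i$ equal one constant $\lambda$. Consequently $q_i-\lambda Tp_i$ is a constant independent of $i$.

*Proof.* *Step 1: $q$ is differentially independent.*

Let $y$ collect the angle values and the products $g_{ij}\cdot v_i/\|v_i\|$. These are the same for $p$ and $q$. Each unit vector $v_i/\|v_i\|$ is algebraic over $\mathbb F\langle y\rangle(p)$, because $i$ sees two independent directions.

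The derivatives of the angle values form a linear system for the speeds. It is injective by Lemmas 4 and 5. Hence $v$, and then every derivative of $p$, is algebraic over $\mathbb F\langle y\rangle(p)$.

So $\mathbb F\langle y\rangle$ has differential transcendence degree $3n$. Since $y$ is algebraic over $\mathbb F\langle q\rangle$, the $3n$ entries of $q$ are differentially independent.

*Step 2: the velocities are free of both configurations.*

Let $E$ be the algebraic closure of $\mathbb F(p,q)$ in $K$. It contains the $\lambda_{ij}$ and the entries of the $T_i$. Put $M_i=J_i(q)T_i$. Equality of the angle rates reads

$$C_M(v)\,\mu=J(p)v. \tag{11}$$

The columns of $C_M(v)$ are $J_i(q)\dot q_i/\mu_i$. They are independent by Step 1 and Lemmas 4 and 5. Thus $\mu$ and $\dot q$ have entries in $E(v)$.

Suppose one entry of $v$ were algebraic over $E(v')$, where $v'$ lists the other $3n-1$ entries. The algebraic closure of $E(v',\dot v',\dots)$ in $K$ would contain $\dot p$ and $\dot q$, so it would be a differential field containing $p$. Its differential transcendence degree would be at most $3n-1$, a contradiction. Hence the entries of $v$ are algebraically independent over $E$.

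*Step 3: $\mu$ does not depend on $v$.*

We may now read (11) as an identity of rational functions of $v$. Write $\mu=\tilde\mu/d$ in lowest terms over an algebraic closure of $E$. If $d$ were nonconstant, then $\tilde\mu$ would be a generically nonzero kernel vector of $C_M$ on a hypersurface. There are no tight sets, so Lemmas 4 and 5, with $c=1$, exclude this.

Thus $\mu$ is polynomial in $v$. As the unique solution of (11), it is homogeneous of degree zero. So $\mu_i\in E$, and comparing coefficients gives

$$\mu_iJ_i(q)T_i=J_i(p)\qquad(i\in\mathcal V). \tag{12}$$

*Step 4: the similarity.*

Consider an angle $(i;j,k)$. At $q$, its gradient with respect to the position of $j$ is $T_i\chi_j/\lambda_{ij}$. Blocks $i$ and $j$ of (12) give

$$\mu_i\Big(\frac{\chi_j}{\lambda_{ij}}+\frac{\chi_k}{\lambda_{ik}}\Big)=\chi_j+\chi_k,\qquad \frac{\mu_j}{\lambda_{ij}}\,T_j^TT_i\chi_j=\chi_j.$$

The vectors $\chi_j,\chi_k$ are independent. Hence $\mu_i=\lambda_{ij}=\mu_j$ and $T_j^TT_i\chi_j=\chi_j$. By (a), all these scalars have a common value $\lambda$.

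Differentiating $\|q_j-q_i\|^2=\lambda^2\|e_{ij}\|^2$ gives, on every arc,

$$\frac{\dot\lambda}{\lambda}=\frac{(T_j^TT_ie_{ij}-e_{ij})\cdot v_j}{\|e_{ij}\|^2}.$$

The right side is a linear form in $v_j$ over $E$. Comparing arcs with different heads and using Step 2, we see that all these forms vanish. So $\dot\lambda=0$, and $T_j^TT_i$ fixes both $e_{ij}$ and $\chi_j$. Therefore all $T_i$ equal one rotation $T$.

Finally, differentiating the edge equations in (2) gives $\dot Te_{ij}=0$ on every arc. Hence $\dot T=0$. ∎

Lemmas 1 and 6 prove sufficiency.

*Necessity.* If (a) fails, translate one component. If (b) fails, take a tight set $S$. Only the $|S|$ angles with apex in $S$ involve its members. Call their values $\alpha_S$.

By Lemmas 4 and 5, the square matrix $[J_iv_i]_{i\in S}$, restricted to these rows, is generically invertible. Work near a time at which it is invertible and each member of $S$ sees two independent directions.

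Leave all UAVs outside $S$ unchanged. For $q$ near $p(t)$ and $i\in S$, apply the Gram–Schmidt process to the two directions seen by $i$, and complete the result to an oriented frame. Let $T_i(q,t)$ carry this frame at $p(t)$ to the corresponding frame at $q$.

Solve $\dot q_i=\mu_iT_iv_i$ for $i\in S$, choosing the $\mu_i$ so that

$$\frac d{dt}\alpha_S(q)=\frac d{dt}\alpha_S(p).$$

This linear system for the $\mu_i$ is invertible near $q=p$, and its solution there is near $1$. Every nearby initial value with $\alpha_S(q)=\alpha_S(p)$ therefore gives a solution of (2). These initial values form a manifold of dimension $2|S|$.

If $S\ne\mathcal V$, only the identity similarity preserves the flights outside $S$. If $S=\mathcal V$, Assumption 2 gives $n\ge4$, and $2n$ exceeds the dimension $7$ of the similarity group. In both cases the flight is not determined up to similarity. ∎

## Appendix D. Proof of Theorem 3

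Let $a_i$ and $\phi_i$ be variations of position and attitude, expressed in the inertial frame. Linearizing (2) at the true flight gives, for scalars $l_{ij}$ and $m_i$,

$$a_j-a_i=l_{ij}e_{ij}+\phi_i\times e_{ij},\qquad \dot a_i=m_iv_i+\phi_i\times v_i. \tag{13}$$

**Lemma 7.** Under the hypotheses of Lemma 3 on the formal model and the graph, a solution of (13) that vanishes at the leaders vanishes everywhere.

*Proof.* On a mutual edge, $l_{ij}=l_{ji}=:l$ and $\phi_j-\phi_i=\theta g$ for a scalar $\theta$. Differentiation gives

$$m_jv_j+\theta\,g\times v_j-\dot l\,e=m_iv_i+l(v_j-v_i)+\dot\phi_i\times e. \tag{14}$$

The three vectors on the left form a basis.

Take a walk as in Lemma 3, starting from a UAV $0$ whose variation vanishes. If $l_1=0$, then $a_1=0$, and the second equation of (13) gives $m_1=\theta_1=0$.

Otherwise choose $\delta p_1=0$ and $\delta p_0=g_1\times v_1$. By (14) and (O3), $l_1\in K_0$ and $m_1,\theta_1\in K_1$. Taking the inner product of (14) with $g_1\times v_1$ gives $\sigma_1\theta_1=-l_1\neq0$.

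Suppose inductively that $m_k,\phi_k\in K_k$ and $\sigma_k\phi_k=\vartheta g_k\ne0$. Then (14) and (O3) give $l_{k+1}\in K_k$ and $m_{k+1},\theta_{k+1}\in K_{k+1}$. Moreover,

$$\|g_{k+1}\times v_{k+1}\|^2\,\sigma_{k+1}\theta_{k+1}=\vartheta\,(g_{k+1}\times v_{k+1})\cdot(g_k\times e_{k+1})\neq0.$$

Thus $\phi_k$ has order exactly $k$ along the walk, which is impossible as before. ∎

**Lemma 8.** Under the graph hypotheses of Theorem 3, $B(t,0)$ is injective whenever $(A,b,\dot A,\dot b)$ avoids a certain finite union of closed codimension-two submanifolds of $\{\det A\ne0\}$.

*Proof.* Consider a path $i,j,k$ in which $j$ and $k$ are followers. Let $\chi$ be the gradient of the angle $(j;i,k)$ with respect to $p_k$. Call $k$ *blocked* if $\chi\cdot v_k=0$ for some such path. Exclude the following events:

1. $v_j$ is parallel to $e_{ij}$ on some edge.
2. Two different followers are blocked.
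3. A follower $k$ is blocked through $j$, and also $\chi'\cdot v_k=0$, where $\chi'$ is the gradient with respect to $p_k$ of an angle $(k;j,m)$.

For fixed $A$, each instance imposes two independent linear equations on $(\dot A,\dot b)$. In event 2, this holds because the nominal positions are distinct. In event 3, it holds because $\chi\perp e_{jk}$, whereas $\chi'\not\perp e_{jk}$.

A kernel vector of $B$ consists of velocities $m_iv_i$ and angular velocities, zero at the leaders, that give zero bearing rates. Since event 1 is excluded, $m_j=0$ at each neighbor of a leader. If $m_i=m_j=0$ on a path $i,j,k$, the angle at $j$ gives $m_k\,\chi\cdot v_k=0$.

At most one follower is blocked, and it separates no other follower from the leaders. Hence $m_i=0$ at every unblocked follower. At a blocked follower $k$, an angle at $k$ gives $m_k\,\chi'\cdot v_k=0$, so $m_k=0$ as well.

Each angular velocity must now be parallel to two independent edges, and so it vanishes. ∎

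*Proof of Theorem 3.* Let $\Phi$ be the polynomial supplied by Lemmas 1 and 7. Consider the periodic maneuvers that avoid the set in Lemma 8 at all times and have $\Phi\ne0$ at some time. They form an open set. They are dense by the jet transversality theorem, since a generic curve misses a set of codimension two. Fix one of them. Then $B$ is injective near the reference, so $\hat u$ is smooth there.

A solution of $\dot\xi=F\xi$ solves the linearized kinematics, with the input variation induced by $\hat u$. If also $H\xi=0$ over a period, it solves (13). It then vanishes at a time when $\Phi\ne0$, and hence identically. Thus $W(t)$ is positive definite. It is also periodic.

Differentiating (4) gives

$$\dot W+F^TW+WF\preceq H^TH-2\rho W.$$

So $V=\xi^TW\xi$ satisfies $\dot V\le-2\rho V$ along $\dot\xi=(F-LH)\xi$.

Now put $\xi=\hat x-x$. If $\xi=0$, then $\hat u=u$ and $\dot\xi=0$, whatever the actual inputs are. Therefore, uniformly in time,

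$$\hat u-u=O(\|\xi\|),\qquad 
\dot\xi=(F-LH)\xi+O\big(\|\xi\|\,(\|\xi\|+\|x\|+\|u-u^*\|)\big).$$

In a sufficiently small neighborhood, $\dot V\le-\rho V$. This proves (i).

For (ii), the speed estimate depends on $\omega$ through $\dot y$, but its derivative with respect to $\omega$ is $O(\|\xi\|)$. The implicit function theorem therefore solves the feedback equation smoothly and uniquely near the reference. The resulting input differs from $\kappa(t,x,s)$ by $O(\|\xi\|)$.

The linearized closed loop is periodic and block triangular. Its diagonal blocks are the stable state-feedback linearization and $F-LH$. Local exponential stability follows. ∎
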